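\documentclass[twocolumn]{autart}
\usepackage[authoryear]{natbib}
\usepackage{amsmath, amsfonts, amssymb}
\usepackage[colorlinks=true, citecolor=blue, linkcolor=blue, urlcolor=blue, bookmarks=false]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{frontmatter}

\title{An Elementary Proof of the Convergence Regions of PID-Damped Accelerated Gradient Methods}
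\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
PID-damped accelerated gradient methods add a gradient difference to the Heavy Ball update in order to reduce oscillation. Jian, Li, Sun and Yu showed that, under the Regularity Condition, these methods converge linearly on an over-damped and an under-damped parameter region. Their proof passes through a third-order feedback model, a system relaxation and the Kalman-Yakubovich-Popov (KYP) lemma, and it leaves the Lyapunov function implicit. In this paper, we prove the full theorem by writing down a quadratic Lyapunov function of two vectors and completing one square. The same function serves both regions. The argument uses only inner products, with no frequency-domain step and no appeal to a stability theorem. A numerical example displays the function and shows that it also certifies step sizes outside the two regions.
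\end{abstract}
\begin{keyword}
Nonconvex optimization; Momentum methods; PID control; Lyapunov function; Regularity Condition; Linear convergence.
\end{keyword}
\end{frontmatter}

\section{Introduction}

The Heavy Ball (HB) method~\citep{polyak1964} and the Nesterov Accelerated Gradient (NAG) method~\citep{nesterov2004} speed up gradient descent through momentum, often at the price of overshoot. Methods of Proportional-Integral-Derivative (PID) type counter the overshoot with the difference of two successive gradients~\citep{wang2020,shi2020}. A standard nonconvex setting for their analysis is the Regularity Condition~\citep{candes2015}, which amounts to a sector bound on the gradient.

Convergence regions in this setting have been obtained mainly from robust control. \citet{lessard2016} certified individual parameter choices by solving Linear Matrix Inequalities (LMIs). \citet{xiong2020} combined a system relaxation with the Kalman-Yakubovich-Popov (KYP) lemma~\citep{rantzer1996} to describe regions for HB and NAG, and \citet{jian2026} carried this approach over to the PID-damped method. In a parallel line of work, \citet{ugrinovskii2022} applied the circle criterion to HB, and \citet{wu2024} extended that analysis to a method with a look-ahead parameter. The closest explicit certificates that we know are the storage matrices of \citet{moalemi2026}. They are derived in two cases for a sector with lower bound zero, and they give convergence without a rate.

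The subject of this paper is the main result of \citet[Theorem~3]{jian2026}. Its original proof relaxes a third-order system, applies the Jury test, computes a transfer function, solves a frequency-domain inequality, and then obtains a Lyapunov matrix from the KYP lemma. Quoting the circle criterion would shorten this account, but the work would move into the proof of that criterion, which is usually based on the KYP lemma or on Parseval's identity and a small-gain argument. We show that none of these steps is needed. Our contributions are the following.

1) We give a closed-form Lyapunov function for the PID-damped method and verify its decrease by completing one square. This yields linear convergence under a scalar inequality.

2) We check that inequality on both regions of \citet{jian2026}, which gives a self-contained proof of their theorem. The inequality is a classical one from network synthesis (Remark~\ref{rem:origin}); what we add is the direct proof.

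Section~\ref{sec:model} rewrites the method in sum and difference variables, and Section~\ref{sec:lyap} presents the Lyapunov function. Section~\ref{sec:regions} deduces the convergence regions, Section~\ref{sec:example} works through an example, and Section~\ref{sec:conclusion} closes the paper. All proofs are in Appendix~\ref{app:proofs}.

\section{Problem Formulation and Second-Order Modeling}\label{sec:model}

We seek a minimizer $\bx_*$ of a differentiable, possibly nonconvex function $f:\mathbb{R}^d\to\mathbb{R}$.

\begin{definition}[Regularity Condition]
Let $\mu,\lambda>0$ with $\mu\lambda\le1$. We say that $f$ satisfies $RC(\mu,\lambda)$ if, for every $\bx\in\mathbb{R}^d$,
\begin{equation}\label{eq:rc}
2\ip{\nabla f(\bx)}{\bx-\bx_*}\ge\mu\|\nabla f(\bx)\|^2+\lambda\|\bx-\bx_*\|^2.
\end{equation}
\end{definition}

The restriction $\mu\lambda\le1$ loses nothing, since it follows from \eqref{eq:rc} and the Cauchy-Schwarz inequality. Write $\bg_k=\nabla f(\bx_k)$. From arbitrary points $\bx_{-1}$ and $\bx_0$, the PID-damped method generates
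\begin{equation}\label{eq:pid}
\begin{split}
\bx_{k+1}={}&(1+\beta)\bx_k-\beta\bx_{k-1}\\
&-(\alpha+\gamma)\bg_k+\gamma\bg_{k-1},
\end{split}
\end{equation}
with step size $\alpha$, momentum $\beta$ and derivative gain $\gamma$. The recursion commutes with translations, so we take $\bx_*=\mathbf{0}$ in all lemmas and proofs.

\subsection{Coefficients at the Extreme Curvatures}

The smallest and largest curvatures of a quadratic satisfying \eqref{eq:rc} are
\[
h_1=\frac{1-\sqrt{1-\mu\lambda}}{\mu},\qquad
h_2=\frac{1+\sqrt{1-\mu\lambda}}{\mu},
\]
and they obey
\begin{equation}\label{eq:vieta}
\mu(h_1+h_2)=2,\qquad \mu h_1h_2=\lambda.
\end{equation}
Throughout the paper, the parameters satisfy
\begin{equation}\label{eq:standing}
-1<\beta<1,\quad \gamma\ge0,\quad 0<\alpha<U(\beta,\gamma),
\end{equation}
where
\begin{align*}
U(\beta,\gamma)&=\frac{2(1+\beta)(1-\sqrt{1-\mu\lambda})}{\lambda}-2\gamma\\
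&=\frac{2(1+\beta)}{h_2}-2\gamma.
\end{align*}
For $i=1,2$, define
\begin{equation}\label{eq:abc}
\left\{
\begin{aligned}
a_i&=2(1+\beta)-(\alpha+2\gamma)h_i,\\
b_i&=2(1-\beta)+2\gamma h_i,\\
c_i&=\alpha h_i.
\end{aligned}
\right.
\end{equation}
By \eqref{eq:standing}, all six numbers are positive.

\subsection{Sum and Difference Variables}

The past enters \eqref{eq:pid} only through the vector $\bn_k=\beta\bx_{k-1}-\gamma\bg_{k-1}$, so two state vectors suffice. We choose
\[
\bu_k=\bx_k+\bn_k,\qquad \bv_k=\bx_k-\bn_k.
\]
For a fixed $k\ge0$, define $\bA,\bB,\bC,\bW$ by
\begin{equation}\label{eq:sumdiff}
\begin{aligned}
\bu_k+\bu_{k+1}&=\bA, &\quad \bu_k-\bu_{k+1}&=\bB-\bW,\\
\bv_k+\bv_{k+1}&=\bW, &\quad \bv_k-\bv_{k+1}&=\bC.
\end{aligned}
\end{equation}

\begin{lemma}[Splitting of One Step]\label{lem:split}
Let $f$ satisfy $RC(\mu,\lambda)$ with $\mu\lambda<1$. There are vectors $\bp,\bq$ with $\bx_k=\bp+\bq$ and $\ip{\bp}{\bq}\ge0$ such that
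\begin{equation}\label{eq:split}
\left\{
\begin{aligned}
\bA&=a_1\bp+a_2\bq,\\
\bB&=b_1\bp+b_2\bq,\\
\bC&=c_1\bp+c_2\bq.
\end{aligned}
\right.
\end{equation}
\end{lemma}

\section{An Explicit Lyapunov Function}\label{sec:lyap}

\subsection{One-Step Dissipation}

Introduce the constants
\begin{equation}\label{eq:constants}
\begin{aligned}
r&=\sqrt{a_1c_2}, &\quad s&=\sqrt{a_2c_1},\\
\theta&=b_1c_2+b_2c_1, &\quad \sigma&=a_1b_2+a_2b_1,\\
K&=(r-s)^2, &\quad \eta&=b_1b_2-K,
\end{aligned}
\end{equation}
and the function
\begin{equation}\label{eq:V}
V_k=\theta\|\bu_k\|^2-2K\ip{\bu_k}{\bv_k}+\sigma\|\bv_k\|^2.
\end{equation}
We call $\eta$ the damping margin. Its positivity makes $V_k$ both positive definite and decreasing.

\begin{lemma}[Dissipation Inequality]\label{lem:diss}
In the setting of Lemma~\ref{lem:split}, assume \eqref{eq:standing} and $\eta>0$. Then $V_k$ is a positive definite form in $(\bu_k,\bv_k)$, and
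\begin{equation}\label{eq:diss}
\begin{split}
V_k-V_{k+1}\ge{}&\|(r-s)\bW-rb_1\bp+sb_2\bq\|^2\\
&+\eta\big(a_1c_1\|\bp\|^2+a_2c_2\|\bq\|^2\big).
\end{split}
\end{equation}
\end{lemma}

\subsection{Linear Convergence}

\begin{theorem}[Convergence Criterion]\label{thm:criterion}
Let $f$ satisfy $RC(\mu,\lambda)$, and assume \eqref{eq:standing} and $\eta>0$. There are $M\ge1$ and $\rho\in(0,1)$, depending only on $(\alpha,\beta,\gamma,\mu,\lambda)$, such that for all $k\ge0$
\begin{equation}\label{eq:linear}
\|\bx_k-\bx_*\|\le M\rho^k\big(\|\bx_0-\bx_*\|+\|\bx_{-1}-\bx_*\|\big).
\end{equation}
\end{theorem}

\begin{remark}
The proof of \eqref{eq:linear} at index $k+1$ uses \eqref{eq:rc} only at $\bx_{-1},\dots,\bx_k$. Suppose that \eqref{eq:rc} is known only on the closed ball of radius $R$ about $\bx_*$, and that $\|\bx_0-\bx_*\|+\|\bx_{-1}-\bx_*\|\le R/M$. By induction, the iterates stay in that ball and satisfy \eqref{eq:linear}. The local Regularity Condition is therefore covered as well.
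\end{remark}

\begin{remark}\label{rem:origin}
Several classical ideas guided the construction, although no result about them is used in the proofs.

(i) The pair $(\bp,\bq)$ comes from the loop transformation that turns a sector bound into passivity~\citep{desoer1975}.

(ii) The sums and differences in \eqref{eq:sumdiff} are a time-domain version of the bilinear transform.

(iii) The inequality $K\le b_1b_2$ is the known test for positive realness of the biquadratic function
\[
\frac{a_2\zeta^2+b_2\zeta+c_2}{a_1\zeta^2+b_1\zeta+c_1};
\]
see \citet{foster1963} and \citet{chen2009}. Thus $\eta>0$ is the circle condition for \eqref{eq:pid} in algebraic form.

(iv) The function \eqref{eq:V} is a common Lyapunov function for the two linear recursions with curvatures $h_1$ and $h_2$. The existence of such functions in continuous time is studied by \citet{shorten2003} and \citet{king2004}.
\end{remark}

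\section{Explicit Convergence Regions}\label{sec:regions}

\subsection{A Formula for the Damping Margin}

The next identity brings out the threshold $\gamma=\mu\beta$ between the two regions.

\begin{lemma}[Damping Margin]\label{lem:margin}
Under \eqref{eq:standing},
\begin{equation}\label{eq:margin}
\mu\eta=\big(\sqrt{\mu a_1a_2}+\alpha\sqrt{\lambda}\big)^2+16(\gamma-\mu\beta).
\end{equation}
\end{lemma}

\subsection{Over-Damped and Under-Damped Regions}

Following \citet{jian2026}, let
\begin{equation}\label{eq:Gamma}
\left\{
\begin{aligned}
\Gamma_2&=4(\gamma-\mu\beta),\\
\Gamma_1&=2\lambda\gamma(\alpha+\gamma)-2(1+\beta)(\alpha+2\gamma)\\
&\quad+2\mu(1+\beta)^2,\\
\Gamma_0&=-\lambda(\alpha^2+2\alpha\gamma+2\gamma^2)+2\alpha(1+\beta)\\
&\quad+4\gamma\beta-2\mu(1+\beta^2),
\end{aligned}
\right.
\end{equation}
put $\Delta(\alpha)=\Gamma_1^2-4\Gamma_2\Gamma_0$, and set
\[
\Xi_d(\beta,\gamma)=\{\alpha>0\mid\Delta(\alpha)<0\}.
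\]
We can now state their theorem.

\begin{theorem}[Convergence Regions]\label{thm:main}
Let $f$ satisfy $RC(\mu,\lambda)$. The iterates \eqref{eq:pid} converge linearly to $\bx_*$, in the sense of \eqref{eq:linear}, whenever $(\alpha,\beta,\gamma)$ lies in one of the following sets.

1) The over-damped region $\Omega_u$:
\[
\left\{
\begin{aligned}
&-1<\beta<1,\\
&\max\{0,\mu\beta\}\le\gamma<\frac{\mu(1+\beta)}{1+\sqrt{1-\mu\lambda}},\\
&0<\alpha<U(\beta,\gamma).
\end{aligned}
\right.
\]

2) The under-damped region $\Omega_d$:
\[
\left\{
\begin{aligned}
&0<\beta<1,\qquad 0<\gamma<\mu\beta,\\
&0<\alpha<\min\{U(\beta,\gamma),\ \sup\Xi_d(\beta,\gamma)\}.
\end{aligned}
\right.
\]
\end{theorem}

\begin{remark}\label{rem:reading}
Two comments concern the set $\Xi_d$.

(i) The original statement places the set $\Xi_d$ itself inside the minimum. We use its supremum, the reading that gives the largest region. Since $\Xi_d$ is open, the reading ``$\alpha<U$ and $\alpha\in\Xi_d$'' is included.

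(ii) Formula \eqref{eq:Delta} in the proof shows that, for $0\le\gamma<\mu\beta$, the set $\Xi_d$ is the open interval with endpoints
\[
\frac{\mu(1-\beta)^2+2\gamma(1-\beta)+\lambda\gamma^2}
{1+\beta-\lambda\gamma\pm2\sqrt{\lambda(\mu\beta-\gamma)}}.
\]
Both denominators are at least $(1-\sqrt{\lambda(\mu\beta-\gamma)})^2>0$. At $\gamma=0$, the upper endpoint is the large-momentum HB bound of \citet{ugrinovskii2022}.
\end{remark}

\section{Numerical Example}\label{sec:example}

Take $\mu=0.4$ and $\lambda=1.6$, so that $h_1=1$ and $h_2=4$, and fix $\beta=0.26$ and $\gamma=0.1$. Then $U=0.43$ and $\Xi_d=(0.304,\,0.4074\ldots)$. The step size $\alpha=0.4$ gives a point of $\Omega_d$, with
\begin{align*}
(a_1,b_1,c_1)&=(1.92,\ 1.68,\ 0.4),\\
(a_2,b_2,c_2)&=(0.12,\ 2.28,\ 1.6).
\end{align*}
Here $K=2.352$ and $\eta=1.4784$. Hence
\[
V_k=3.6\|\bu_k\|^2-4.704\ip{\bu_k}{\bv_k}+4.5792\|\bv_k\|^2
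\]
decays geometrically for every $f$ satisfying $RC(0.4,1.6)$, in every dimension.

For $f(x)=x^2/2$ with $x_{-1}=0$ and $x_0=1$, the state moves from $(u_0,v_0)=(1,1)$ to $(u_1,v_1)=(0.92,0.6)$. Both sides of \eqref{eq:diss} then equal $1.376256$.

For the same $\beta$ and $\gamma$, Lemma~\ref{lem:margin} gives $\eta\ge4\alpha^2-0.16$ whenever $0<\alpha<U$. Theorem~\ref{thm:criterion} thus also covers $0.41\le\alpha<0.43$, which lies outside $\Omega_u\cup\Omega_d$.

\section{Conclusion}\label{sec:conclusion}

The convergence theorem for PID-damped accelerated gradient methods follows from the single quadratic function \eqref{eq:V}. The Regularity Condition fixes the sign of one inner product, a completed square gives the decrease, and the identity \eqref{eq:margin} accounts for both parameter regions.

We have not optimized the rate $\rho$, and we do not claim that $\eta>0$ is necessary for convergence. Since \eqref{eq:diss} is explicit and involves only one step, it may also be useful for noisy gradients and slowly varying gains.

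\appendix
\section{Proof Details}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:split}}

Since $\mu\lambda<1$, we have $h_1<h_2$ and may set
\[
\bp=\frac{h_2\bx_k-\bg_k}{h_2-h_1},\qquad
\bq=\frac{\bg_k-h_1\bx_k}{h_2-h_1}.
\]
Then $\bx_k=\bp+\bq$ and $\bg_k=h_1\bp+h_2\bq$. By \eqref{eq:vieta} and \eqref{eq:rc},
\[
\ip{\bp}{\bq}=\frac{2\ip{\bg_k}{\bx_k}-\mu\|\bg_k\|^2-\lambda\|\bx_k\|^2}{\mu(h_2-h_1)^2}\ge0.
\]
The recursion reads $\bx_{k+1}=(1+\beta)\bx_k-(\alpha+\gamma)\bg_k-\bn_k$, with $\bn_{k+1}=\beta\bx_k-\gamma\bg_k$. Inserting this in \eqref{eq:sumdiff} gives
\begin{align*}
\bA&=2(1+\beta)\bx_k-(\alpha+2\gamma)\bg_k,\\
\bB&=2(1-\beta)\bx_k+2\gamma\bg_k,\\
\bC&=\alpha\bg_k.
\end{align*}
In terms of $\bp$ and $\bq$, this is \eqref{eq:split}.

\subsection{Proof of Lemma~\ref{lem:diss}}

The form \eqref{eq:V} is positive definite because $\theta>0$ and
\[
\theta\sigma>b_1b_2(r^2+s^2)\ge K^2.
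\]
For any quadratic form, the difference of two values is the associated bilinear form evaluated at the sum and the difference of the arguments. Hence \eqref{eq:sumdiff} yields
\begin{align*}
V_k-V_{k+1}
={}&\theta\ip{\bA}{\bB-\bW}+\sigma\ip{\bW}{\bC}\\
&-K\ip{\bA}{\bC}-K\ip{\bW}{\bB-\bW}\\
={}&K\|\bW\|^2-\ip{\bW}{\theta\bA-\sigma\bC+K\bB}\\
&+\ip{\bA}{\theta\bB-K\bC}.
\end{align*}
By \eqref{eq:split} and \eqref{eq:constants}, $\theta\bA-\sigma\bC=(r^2-s^2)(b_1\bp-b_2\bq)$. With $\bE=rb_1\bp-sb_2\bq$, it follows that
\[
\theta\bA-\sigma\bC+K\bB=2(r-s)\bE.
\]
Completing the square in $\bW$, we obtain
\begin{equation}\label{eq:square}
\begin{split}
V_k-V_{k+1}={}&\|(r-s)\bW-\bE\|^2\\
&+\ip{\bA}{\theta\bB-K\bC}-\|\bE\|^2.
\end{split}
\end{equation}
Both $\bA=a_1\bp+a_2\bq$ and
\[
\theta\bB-K\bC=(b_1^2c_2+\eta c_1)\bp+(b_2^2c_1+\eta c_2)\bq
\]
have positive coefficients. Since $\ip{\bp}{\bq}\ge0$, dropping the cross terms gives
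\begin{align*}
\ip{\bA}{\theta\bB-K\bC}&\ge(r^2b_1^2+\eta a_1c_1)\|\bp\|^2\\
&\quad+(s^2b_2^2+\eta a_2c_2)\|\bq\|^2,\\
\|\bE\|^2&\le r^2b_1^2\|\bp\|^2+s^2b_2^2\|\bq\|^2.
\end{align*}
These two bounds turn \eqref{eq:square} into \eqref{eq:diss}.

\subsection{Proof of Theorem~\ref{thm:criterion}}

We may assume $\mu\lambda<1$, because a small decrease of $\lambda$ preserves \eqref{eq:rc} and, by continuity, the inequalities $\alpha<U$ and $\eta>0$. Then $a_1>a_2$ and $c_2>c_1$, so $r>s$. The right side of \eqref{eq:diss} is therefore a positive definite form in $(\bW,\bp,\bq)$.

Since $\bv_k=(\bW+\bC)/2$ and $\bu_k=2(\bp+\bq)-\bv_k$, the value $V_k$ is a quadratic form in the same three vectors. The $3\times3$ coefficient matrices of both forms depend only on $(\alpha,\beta,\gamma,\mu,\lambda)$. So there is $\rho\in(0,1)$, depending only on these numbers, with $V_k-V_{k+1}\ge(1-\rho^2)V_k$ for all $k\ge0$. Thus $V_k\le\rho^{2k}V_0$.

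As \eqref{eq:V} is positive definite and $2\bx_k=\bu_k+\bv_k$, a constant multiple of $V_k$ bounds $\|\bx_k\|^2$. Finally, \eqref{eq:rc} gives $\|\bg_{-1}\|\le2\|\bx_{-1}\|/\mu$, so a constant multiple of $(\|\bx_0\|+\|\bx_{-1}\|)^2$ bounds $V_0$. This proves \eqref{eq:linear}.

\subsection{Proof of Lemma~\ref{lem:margin}}

By \eqref{eq:abc} and \eqref{eq:vieta}, we have $a_i+c_i=4-b_i$ and $b_1+b_2=4(1-\beta+\gamma/\mu)$. Therefore
\begin{align*}
K+(\sqrt{a_1a_2}+\sqrt{c_1c_2})^2
&=(a_1+c_1)(a_2+c_2)\\
&=(4-b_1)(4-b_2)\\
&=b_1b_2+16(\beta-\gamma/\mu).
\end{align*}
Multiplying by $\mu$ and using $\mu c_1c_2=\lambda\alpha^2$ gives \eqref{eq:margin}.

\subsection{Proof of Theorem~\ref{thm:main}}

Both regions satisfy \eqref{eq:standing}, so by Theorem~\ref{thm:criterion} it suffices to show that $\eta>0$.

\noindent\textbf{Case 1: $\Omega_u$.} Here $\gamma\ge\mu\beta$, and \eqref{eq:margin} gives $\eta>0$.

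\noindent\textbf{Case 2: $\Omega_d$.} Put $\nu=\sqrt{\mu\beta-\gamma}$ and $t=\alpha\sqrt\lambda$. From \eqref{eq:Gamma} we read off $\Gamma_2=-4\nu^2$ and $\Gamma_0+\Gamma_1+\Gamma_2=-t^2$. Eliminating $\Gamma_0$ gives, for every $\alpha$,
\begin{equation}\label{eq:Delta}
\Delta(\alpha)=(\Gamma_1-8\nu^2)^2-(4\nu t)^2.
\end{equation}
The function $F(\alpha)=\Gamma_1-8\nu^2+4\nu t$ is affine in $\alpha$. It is positive on $\Xi_d$ by \eqref{eq:Delta}, and
\[
F(0)=2\mu(1-\beta)^2+4\gamma(1-\beta)+2\lambda\gamma^2>0.
\]
Hence $F(\alpha)>0$ for $0<\alpha<\sup\Xi_d$. Now \eqref{eq:abc} and \eqref{eq:vieta} give
\begin{align*}
\mu a_1a_2&=4\mu(1+\beta)^2-4(1+\beta)(\alpha+2\gamma)\\
&\quad+\lambda(\alpha+2\gamma)^2\\
&=t^2+2\Gamma_1=(4\nu-t)^2+2F(\alpha).
\end{align*}
Thus $\sqrt{\mu a_1a_2}+t>4\nu$, and \eqref{eq:margin} gives $\eta>0$.

\end{document}
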